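# Secrecy of the Cognitive Interference Channel with Partial Channel States: Exact Gaussian Trade-offs in Weak Interference and the Limits of Binning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cognitive interference channel in which the cognitive transmitter and its receiver observe different parts of the channel state, and the cognitive message is confidential from the primary receiver. We first treat Gaussian channels in weak interference, with any number of antennas and any jointly Gaussian partial states that leave nonsingular noise given the transmitter's state. For these channels we find the secrecy capacity and the exact trade-off between sum rate and equivocation. More generally, we find every supporting hyperplane of the capacity-equivocation region that weights the cognitive rate at least as heavily as the primary rate. One layer of Gaussian binning attains all of them, whatever the state gains. Two examples show that the restrictions matter. For a physically degraded finite-alphabet channel with independent partial states, the single-letter binning rate is below the secrecy capacity. For a scalar weak-interference Gaussian channel with correlated partial states and small primary power, a non-Gaussian superposition code beats Gaussian binning and superposition. The remaining hyperplanes, and strong interference, are left open.

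## 1. Introduction

In the cognitive interference channel (CIC), the secondary transmitter knows the message of the primary one. The capacity region of the Gaussian CIC in weak interference was found in [2, 3]. Confidential messages were added in [4, 5], and a state known to the cognitive transmitter in [6]. Bafghi, Seyfe, Mirmohseni and Aref [1] combined secrecy with *partial* state information: one part of the state is known to the cognitive transmitter and another to the cognitive receiver. They proposed a binning scheme and a superposition scheme, and compared them on a Gaussian example. Their bounds do not meet.

The difficulty is present even without a primary message. For the wiretap channel with a state known non-causally at the encoder, Gel'fand–Pinsker binning [7, 8] gives the secrecy rate

$$\max\ \min\{I(V;Y)-I(V;S),\ I(V;Y)-I(V;Z)\}. \tag{1}$$

This is due to Mitrpant, Vinck and Luo [9] and Chen and Vinck [10], and to Liu and Chen [11] for two-sided state information. It was improved in [13, 14], but the improvement reduces to (1) on degraded channels. The best published converse we know for the Gaussian case is that of El-Halabi, Liu, Georghiades and Shamai [12]. It is within half a bit, for scalar degraded channels without a receiver state. Exact results are also known for key agreement from vector Gaussian sources that do not enter the channel [15].

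In this paper we ask when binning is optimal for the model of [1], and give three answers.

1. **Gaussian channels in weak interference (Theorem 2).** Assume nonsingular noise given the transmitter's state. Every achievable rate triple can be reached by Gaussian binning after moving some rate from the primary user to the cognitive user, with no loss of equivocation. The dimensions, the state gains and the correlation of the partial states are arbitrary, and the primary output need not be a degraded version of the cognitive one. This gives the secrecy capacity and the trade-off between sum rate and equivocation.
2. **Finite alphabets (Theorem 3).** Formula (1) is not the secrecy capacity of all degraded channels. We give a counterexample that is deterministic given its two independent partial states.
3. **Helping the primary user (Theorem 4).** In one scalar weak-interference channel with a silent primary transmitter, Gaussian codebooks lose secrecy linearly in the primary rate. Non-Gaussian codebooks lose nothing to first order. The gap persists for small primary power.

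The converse uses channel enhancement [16, 17, 15] and a Fisher information bound in the style of [18]. Its main step shows that one enhanced receiver serves both the secrecy constraint and the binning constraint. Theorem 4 uses a perturbation of Gaussian inputs in the spirit of Abbe and Zheng [19]. Theorem 3 uses two-letter coding, as [20] does for the interference channel.

Section 2 gives the model and the coding schemes. Section 3 treats binning, Section 4 treats superposition, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Channel Model and Preliminaries

### 2.1 The Notation

Logarithms are natural, except in Section 3.4 and Appendix C, where we use bits. Symmetric matrices are ordered by positive semidefiniteness. For $K,\Gamma\succeq0$ put
$$c(K,\Gamma)=\tfrac12\log\det(I+K\Gamma).$$
Matrices acting on an (input, state) pair have blocks indexed by $x$ and $s$. We write $C_{x|s}=C_{xx}-C_{xs}C_{ss}^{-1}C_{sx}$.

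### 2.2 Channel Model

The channel is memoryless with inputs $X_1,X_2$, outputs $Y_1,Y_2$ and an i.i.d. state pair $(S_1,S_2)$. Transmitter 1 knows $W_1$. Transmitter 2 knows $W_1,W_2,S_1^n$, and receiver 2 knows $S_2^n$. We abbreviate
$$S=S_1,\qquad Y=(Y_2,S_2),\qquad Z=Y_1 .$$

In the Gaussian channel all variables are real vectors, $\sum_i|X_{t,i}|^2\le nP_t$, and
$$Y_t=A_{t1}X_1+A_{t2}X_2+D_t,\qquad t=1,2.$$
The disturbance $D_t$ contains the noise and all state terms, and $(S_1,S_2,D_1,D_2)$ is jointly Gaussian with zero mean. We assume that $\operatorname{Cov}(D_1|S_1)$ and $\operatorname{Cov}(D_2,S_2|S_1)$ are nonsingular. In particular, no component of $S_2$ is an exact function of $S_1$.

Regressing on $S_1$ and whitening gives the standard form
$$Z=F_1X_1+G_1T+N_1,\qquad Y=F_2X_1+G_2T+N_2,\qquad T=(X_2,S). \tag{2}$$
Here $S$ is standard Gaussian, and each $N_t$ is standard Gaussian and independent of $(X_1,T)$. Put $\Theta=G_1^{\mathsf T}G_1$ and $\Gamma=G_2^{\mathsf T}G_2$. The interference is **weak** if
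$$\Theta_{xx}\preceq\Gamma_{xx}. \tag{3}$$
This says that $Z$ is a degraded version of $Y$ once $X_1$ and $S$ are given. It places no condition on the state gains.

### 2.3 Definitions

The messages are independent and uniform on sets of sizes $\lceil e^{nR_t}\rceil$. Encoder 1 is deterministic, and encoder 2 may randomize. Receiver $t$ decodes $W_t$ only.

**Definition 1.** A nonnegative triple $(R_1,R_2,R_e)$ is *achievable* if some sequence of codes has vanishing error probabilities and $\liminf\frac1nH(W_2|Z^n)\ge R_e$. The capacity-equivocation region $\mathcal R$ is the closure of the set of achievable triples. The secrecy capacity is $C_s=\max\{R:(0,R,R)\in\mathcal R\}$.

### 2.4 Encoding Schemes

Transmitter 2 can bin its codeword against the primary codeword, or superimpose it on that codeword. The following lemma covers both schemes. It is a variant of known results [1, 10, 13], and we prove it in Appendix A for general alphabets.

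**Lemma 1.** *Let $U$ be independent of $S$, let $X_1$ be a function of $U$, and let $(U,V)-(X_1,X_2,S)-(Y,Z)$ be a Markov chain. In the Gaussian case let $E|X_t|^2\le P_t$. Let $U^\circ$ be either a constant (binning) or $U$ (superposition). If the quantities below are finite, then $\mathcal R$ contains every nonnegative triple with*
$$\begin{aligned}
R_1&\le I(U;Z),\quad\text{and also } R_1\le I(U;Y)\text{ if }U^\circ=U,\\
R_2&\le I(V;Y|U^\circ)-I(V;U,S|U^\circ),\\
R_e&\le\min\{R_2,\ I(V;Y|U^\circ)-I(V;U,Z|U^\circ)\}.
\end{aligned}$$

## 3. Using the Binning Scheme

### 3.1 An inner bound

Take independent Gaussian vectors $U=(X_1,X_0)\sim\mathcal N(0,\Lambda)$ and $(\tilde X,S)\sim\mathcal N(0,K)$, and send $X_2=X_0+\tilde X$. Call $(\Lambda,K,C)$ *admissible* if
$$\Lambda\succeq0,\quad 0\preceq C\preceq K,\quad K_{ss}=I,\quad \operatorname{tr}\Lambda_{11}\le P_1,\quad \operatorname{tr}\Lambda_{00}+\operatorname{tr}K_{xx}\le P_2 .$$
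Let $F=[F_1,\ G_{1x}]$, where $G_{1x}$ is the block of $G_1$ that multiplies $X_2$. Define
$$\begin{aligned}
f_1(\Lambda,K)&=\tfrac12\log\det(I+G_1KG_1^{\mathsf T}+F\Lambda F^{\mathsf T})-c(K,\Theta),\\
f_2(K,C)&=c(K,\Gamma)-c(C,\Gamma)+\tfrac12\log\det C_{ss},\\
f_e(K,C)&=c(K,\Gamma)-c(C,\Gamma)-c(K,\Theta)+c(C,\Theta).
\end{aligned}$$
Let $\mathcal R_G$ be the set of nonnegative triples such that, for some admissible $(\Lambda,K,C)$,
$$R_1\le f_1,\qquad R_2\le f_2,\qquad R_e\le\min\{R_2,f_e\}.$$
The admissible set is compact, and the three functions are continuous with values in $[-\infty,\infty)$. Hence $\mathcal R_G$ is compact.

**Theorem 1 (Inner bound).** *For every channel (2), $\mathcal R_G\subseteq\mathcal R$.*

*Proof.* Write $(\tilde X,S)=V+T'$ with independent $V\sim\mathcal N(0,K-C)$ and $T'\sim\mathcal N(0,C)$. Then
$$f_1=I(U;Z),\quad f_2=I(V;Y|U)-I(V;S|U),\quad f_e=I(V;Y|U)-I(V;Z|U).$$
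Following Costa [8], write $E[V|Y,U]=L_1Y+L_2U$ and put $V'=V-L_2U$. Then $V'$ and $U$ are independent given $Y$, so $I(V';Y)=I(V';U)+I(V;Y|U)$. Apply Lemma 1 to $V'$ with $U^\circ$ constant. The term $I(V';U)$ cancels in the last two bounds. ∎

### 3.2 The outer bound

**Theorem 2 (Outer bound).** *Suppose that the channel (2) satisfies (3). For every $(R_1,R_2,R_e)\in\mathcal R$ there is an $r\in[0,R_1]$ such that*
$$(R_1-r,\ R_2+r,\ R_e)\in\mathcal R_G .$$

*Proof.* See Appendix B. ∎

**Corollary 1 (Capacity).** *For a channel (2) satisfying (3):*

*(a) If $0\le\mu_1\le\mu_2$ and $\mu_e\ge0$, then $\mu_1R_1+\mu_2R_2+\mu_eR_e$ has the same maximum on $\mathcal R$ as on $\mathcal R_G$.*

*(b) The regions $\mathcal R$ and $\mathcal R_G$ give the same set of pairs $(R_2,R_e)$, and the same set of pairs $(R_1+R_2,R_e)$.*

*(c) The secrecy capacity is*
$$C_s=\max_{\substack{0\preceq C\preceq K\\ K_{ss}=I,\ \operatorname{tr}K_{xx}\le P_2}}\ \min\{f_2(K,C),\,f_e(K,C)\}.$$

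*Proof.* The transfer in Theorem 2 preserves $R_e$ and $R_1+R_2$. It does not decrease $R_2$ or the weighted sum in (a). ∎

**Remark 1.** For these quantities, neither time sharing nor the additional coding layers of [1, 13, 14] improve on one Gaussian auxiliary.

### 3.3 The Gaussian example

Consider the scalar channel of [1],
$$Y_1=X_1+aX_2+S_1+S_2+N_1,\qquad Y_2=bX_1+X_2+S_1+S_2+N_2, \tag{4}$$
with independent unit-variance noises and $S_t\sim\mathcal N(0,K_t)$, $K_t>0$. We allow the partial states to have any correlation coefficient $\rho\in(-1,1)$. The case treated in [1] is $\rho=0$. Put
$$\nu=1+K_2(1-\rho^2),\qquad \eta=\rho^2/(1-\rho^2).$$

**Corollary 2.** *For the channel (4), condition (3) is $a^2\le\nu$. Under this condition, Theorem 2 and Corollary 1 hold, and $\mathcal R_G$ is the set of nonnegative triples with $R_e\le R_2$ and*
$$\begin{aligned}
R_1&\le\tfrac12\log\Big(1+\frac{(\sqrt{P_1}+a\beta_1)^2}{\nu+a^2p+g^2}\Big),\\
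R_2&\le f:=\tfrac12\log\frac{(1+p)(1+\eta)+d^2}{\tau+(\theta+d)^2+\eta},\\
R_e&\le f+\tfrac12\log\frac{\nu\tau+(a\theta+g)^2}{\nu+a^2p+g^2}.
\end{aligned}$$
*Here $d=\sqrt{K_1}+\beta$ and $g=\sqrt{K_1}+\rho\sqrt{K_2}+a\beta$. The parameters range over*
$$p\ge0,\qquad \beta_1^2+\beta^2+p\le P_2,\qquad \tau\ge1,\qquad \theta^2\le p(\tau-1).$$

*Proof.* Let $S=S_1/\sqrt{K_1}$. Apart from $X_1$, receiver 2 observes $X_2+\sqrt{K_1}S$ and $\pm\sqrt\eta\,S$ in independent unit noises. Receiver 1 observes $aX_2+(\sqrt{K_1}+\rho\sqrt{K_2})S$ in noise of variance $\nu$.

Write $\tilde X=\beta S+\hat X$, with $\hat X$ independent of $S$ and of variance $p$. The best $X_0$ of power $\beta_1^2$ is proportional to $X_1$. By Lemma 3 in Appendix B we may assume $C_{x|s}=0$. In the coordinates $(\hat X,S)$ this means $C=\tau^{-1}(\theta,1)^{\mathsf T}(\theta,1)$. Substitution gives the formulas. ∎

**Remark 2.** The case $a=1$, $\rho=0$ is the channel of [9], so Corollary 2 closes the half-bit gap of [12].

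**Remark 3.** Two statements of [1] need correction. Take $\beta=\beta_1=0$, $p=P_2>0$, $\theta=-pd/(1+p)$ and $\tau=1+\theta^2/p$. This gives
$$R_2=\tfrac12\log(1+P_2),\qquad R_e\ge R_2-\tfrac12\log(1+a^2P_2/\nu).$$
So secrecy is possible for $1<a^2<\nu$, although [1] excludes it for $a>1$. Also, at this maximal $R_2$, Theorem 2 forces $r=\beta=\beta_1=0$. For $\rho=0$ and $a^2\le\nu$, the primary rate is then at most $\frac12\log\big(1+P_1/(1+K_1+K_2+a^2P_2)\big)$. When $P_1>0$, this is less than the rate stated in [1, Theorem 5].

### 3.4 A finite-alphabet example

One might expect (1) to be optimal for every degraded channel. The following channel shows that it is not.

There is no primary input. Let $X_2=(X_0,X)$ with $X_0\in\{1,\dots,8\}$ and $X\in\mathbb F_{64}$. The transmitter's state $S_1=(A,B)$ is uniform on $\mathbb F_{64}^2$. The receiver's state is $S_2=(E,J)$, where $J$ is uniform on $\mathbb F_{64}$ and $E$ is binary with $\Pr\{E=1\}=1/4$. The variables $A,B,E,J$ are independent. The outputs are:

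| | $Y_2$ | $Y_1$ |
|---|---|---|
| $E=0$ | $(X_0,\ X-JB)$ | $(S_2,\ X_0,\ X-JB)$ |
| $E=1$ | $(X_0,\ X,\ A,\ B)$ | $(S_2,\ X_0,\ B,\ X-JA)$ |

The output $Z=Y_1$ is a function of $Y=(Y_2,S_2)$, so the channel is physically degraded.

**Theorem 3.** *For this channel, the rate (1) is at most $\frac32-\frac3{772}$ bits, whereas $C_s\ge\frac32-\frac3{1024}$ bits.*

*Proof.* See Appendix C. ∎

**Remark 4.** The lower bound of [13, Theorem 1] is at most
$$\max\min\{I(V;Y|U)-I(V;Z|U),\ I(U,V;Y)-I(U,V;S)\}.$$
On a degraded channel the first term is at most $I(U,V;Y)-I(U,V;Z)$, so this bound does not exceed (1). It is therefore not tight here either.

## 4. Using the Superposition Coding

The region $\mathcal R_G$ does not use dirty-paper coding on behalf of the primary message. One might hope that adding such a layer would give the rest of $\mathcal R$. We show that this fails if the codebooks remain Gaussian.

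### 4.1 An outer bound for Gaussian codebooks

**Definition 2.** Let $\mathcal G$ be the set of triples satisfying
$$R_1\le I(U;Z|Q)-I(U;S|Q),\qquad R_e\le I(V;Y|U,Q)-I(V;Z|U,Q)$$
for some $(Q,U,V,X_1,X_2)$ with the following properties:

- $Q$ is a time-sharing variable independent of $S$.
- Given $Q$, the vector $(U,V,X_1,X_2,S)$ is jointly Gaussian.
- $X_1$ is a function of $(U,Q)$.
- $(Q,U,V)-(X_1,X_2,S)-(Y,Z)$ is a Markov chain.
- The power constraints hold on average over $Q$.

Here $U$ stands for everything that receiver 1 decodes, and it may depend on the state. The set $\mathcal G$ contains $\mathcal R_G$. It also contains the Gaussian evaluations of both schemes of Lemma 1 and of the superposition region [1, Theorem 7], with or without power control.

### 4.2 The Gaussian example

**Theorem 4.** *In (4) let $a=\frac12$, $P_2=K_1=1$, $K_2=\frac12$ and $\rho=1/\sqrt2$, with any $b$ and $P_1$. The interference is weak and $C_s=\frac12\log\frac53$. Moreover:*

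*(a) There is a constant $c_0>0$, independent of $b$ and $P_1$, such that every triple in $\mathcal G$ satisfies*
$$R_e\le C_s-c_0\big(R_1-\sqrt{P_1}\big).$$

*(b) For every $\delta>0$, some triple with $R_1>0$ and $R_2=R_e\ge C_s-\delta R_1$ belongs to $\mathcal R$, using $X_1=0$.*

*Consequently $\mathcal R\not\subseteq\mathcal G$ for all sufficiently small $P_1$.*

*Proof.* See Appendix D. ∎

In the code for (b), the cognitive input is Gaussian and independent of the state, and $V$ is the usual linear auxiliary. The primary message is carried by a small oscillating change in the joint law of the input and the state.

## 5. Conclusions

For Gaussian channels in weak interference with nonsingular noise, one layer of Gaussian binning gives the secrecy capacity and the trade-off between sum rate and equivocation, for arbitrary jointly Gaussian partial states. This optimality does not extend to all degraded finite-alphabet channels. Nor does it extend, even with a Gaussian dirty-paper layer for the primary user, to all weighted sums that favor that user. We have not determined the whole region $\mathcal R$, and we prove no converse for strong interference.

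## Appendix A. Proof of Lemma 1

We use the soft-covering lemma in conditional form [21, 22]. Let $A^n$ be i.i.d., draw $e^{nR}$ codewords independently from $\prod p(v_i|a_i)$, and pass a uniformly chosen one through $\prod p(b_i|a_i,v_i)$. If $R>I(V;B|A)$, the expected total variation between the output law and $\prod p(b_i|a_i)$ tends to zero.

By closure we may take the inequalities strict for every positive rate. A zero rate needs no corresponding condition. If $R_2=0$, simply draw $X_2$ from $p(x_2|u,s)$.

**Code-book generation.** Draw $u^n(w_1)$ i.i.d. from $p(u)$. Split $W_2$ into $W_s$ of rate $R_e$ and $W_p$ of rate $R_2-R_e$. Choose $R'$ slightly below $I(V;Y|U^\circ)-R_2$, so that
$$R'>I(V;U,S|U^\circ),\qquad R'+R_2-R_e>I(V;U,Z|U^\circ).$$
Draw codewords $v^n(w_2,\ell)$ from $\prod p(v_i|u_i^\circ)$, with $\ell$ of rate $R'$. In the superposition case there is one such codebook for each $w_1$.

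**Encoding.** Encoder 1 sends the function $x_1^n$ of $u^n(w_1)$. Encoder 2 picks $\ell$ with probability proportional to the likelihood of $(u^n,s^n)$ given $(v^n(w_2,\ell),u^{\circ n})$. It then draws $X_2^n$ from $\prod p(x_{2,i}|u_i,v_i,s_i)$.

**Error analysis.** Averaged over the primary codebook, $(U^n,S^n)$ is i.i.d. By the first inequality on $R'$ and soft covering, the true law is within $o(1)$ in total variation of an ideal law. In the ideal law, $\ell$ is uniform and $(U^n,S^n)$ is generated from the chosen codeword.

Under the ideal law, averaged over codebooks, the transmitted sequences and the outputs are i.i.d. with the prescribed distribution. The competing $V$-codewords are independent of the outputs given $U^{\circ n}$, and the competing $U$-codewords are independent of the outputs. Threshold decoding of the information density therefore succeeds at both receivers. In the superposition case, receiver 2 first decodes $W_1$.

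**Equivocation.** Under the ideal law, the second inequality and soft covering show that $(U^n,Z^n)$ is within $o(1)$ of the same i.i.d. law for each value of $W_s$. So $W_s$ is within $o(1)$ of being uniform and independent of $Z^n$ and the codebooks. This gives $H(W_2|Z^n)\ge nR_e-o(n)$ for a typical codebook.

**Power.** Replace any input of energy above $n(P_t+\delta)$ by zero. This changes the law by $o(1)$. Silence for a fraction of time that vanishes with $\delta$ then restores the constraints. If $P_t=0$, the input is already zero. ∎

## Appendix B. Proof of Theorem 2

Throughout, $0<\lambda<1$ and $\varepsilon=1-\lambda$. An observation $GT+N$, with $N$ standard Gaussian, depends up to sufficiency only on $G^{\mathsf T}G$. Independent observations add these matrices, so a smaller matrix gives a degraded observation.

For $\tilde\Gamma\succeq\Theta$, put $\Delta=\tilde\Gamma-\Theta$ and
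$$\psi(\Sigma)=\tfrac\lambda2\log\det(I-\Delta^{1/2}\Sigma\Delta^{1/2})+\tfrac\varepsilon2\log\det\Sigma_{ss}.$$
The domain of $\psi$ consists of those $\Sigma\succeq0$ for which both matrices are positive definite. The function $\psi$ is concave.

### B.1 Two entropy inequalities

**Lemma 2.** *Let $T^n$ have finite second moments and let $\Omega$ be any random variable. With independent standard Gaussian noise $N^n$, put*
$$j(\Gamma)=\tfrac1nI(T^n;\Gamma^{1/2}T^n+N^n|\Omega).$$
*Let $\tilde\Gamma\succeq\Theta$.*

*(a) If $K=\frac1n\sum_iE\operatorname{Cov}(T_i|\Omega)$, then $j(\tilde\Gamma)-j(\Theta)\le c(K,\tilde\Gamma)-c(K,\Theta)$.*

*(b) If $S^n$ is standard Gaussian and independent of $\Omega$, then $\lambda j(\Theta)-j(\tilde\Gamma)\le\sup\psi$.*

*Proof.* Represent the observation with matrix $\tilde\Gamma$ as the pair $O=\Theta^{1/2}T+N$ and $O'=\Delta^{1/2}T+N'$. Then
$$n[j(\tilde\Gamma)-j(\Theta)]=h(O'^n|O^n,\Omega)-h(N'^n). \tag{5}$$
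For (a), subtract the conditional means and estimate $O_i'$ from $O_i$ with the linear estimator that is optimal for covariance $K$. Then apply the Gaussian maximum entropy bound.

For (b), let $\Sigma=\frac1n\sum_iE\operatorname{Cov}(T_i|O^n,O'^n,\Omega)$. We use two standard facts.

- A vector with Fisher information matrix $\mathbf J$ has entropy at least $\frac12\log\det(2\pi e\,\mathbf J^{-1})$. This is the entropic isoperimetric inequality [23] after a linear change of variables.
- For a signal in standard Gaussian noise, $\mathbf J$ is the identity minus the mean posterior covariance of the signal.

Apply these to $O'^n$ given each value of $(O^n,\Omega)$. Average using concavity of $\log\det$, bound the determinant by the product of its diagonal blocks, and use concavity again. By (5),
$$j(\tilde\Gamma)-j(\Theta)\ge-\tfrac12\log\det(I-\Delta^{1/2}\Sigma\Delta^{1/2}).$$
The maximum entropy bound also gives
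$$j(\tilde\Gamma)\ge\tfrac1nI(S^n;O^n,O'^n|\Omega)\ge-\tfrac12\log\det\Sigma_{ss}.$$
Add these two inequalities with weights $\lambda$ and $\varepsilon$. ∎

### B.2 Removing the encoder's noise

For $T'=(X',S')\sim\mathcal N(0,C)$, let $Y'=G_2T'+N_2$ and $Z'=G_1T'+N_1$. The posterior covariance of $T'$ given $Y'$ is $\Sigma_\Gamma(C)=(I+C\Gamma)^{-1}C$. Since $I(S';Y')=c(C,\Gamma)-c(C_{x|s},\Gamma_{xx})$, we have
$$f_2(K,C)=c(K,\Gamma)+\tfrac12\log\det\Sigma_\Gamma(C)_{ss}-c(C_{x|s},\Gamma_{xx}). \tag{6}$$

**Lemma 3.** *Assume (3). If $0\preceq C\preceq K$ and $C_{ss}\succ0$, there is $0\preceq C^\circ\preceq C$ with $C^\circ_{x|s}=0$ such that*
$$f_2(K,C^\circ)=f_2(K,C)+c(C_{x|s},\Gamma_{xx}),\qquad f_e(K,C^\circ)\ge f_e(K,C).$$

*Proof.* Write $E[X'|S',Y']=L_1S'+L_2Y'$. Put $V^\circ=X'-L_1S'$ and $C^\circ=\operatorname{Cov}(T'|V^\circ)$.

The variables $V^\circ$ and $S'$ are independent given $Y'$, so $\Sigma_\Gamma(C^\circ)_{ss}=\Sigma_\Gamma(C)_{ss}\succ0$. Given $V^\circ$, the state $S'$ determines $X'$, so $C^\circ_{x|s}=0$. Now (6) gives the first claim.

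The change in $f_e$ is $I(V^\circ;Y')-I(V^\circ;Z')$. It is nonnegative, because (3) gives
$$I(V^\circ;Z')\le I(V^\circ;S')+I(X';Z'|S')\le I(V^\circ;S')+I(X';Y'|S')=I(V^\circ;Y').\quad∎$$

### B.3 Enhancing the cognitive receiver

Fix $K\succ0$ with $K_{ss}=I$. On $0\preceq C\preceq K$ define
$$g(C)=\varepsilon f_2(K,C)+\lambda f_e(K,C),\qquad g^+(C)=g(C)+\varepsilon c(C_{x|s},\Gamma_{xx}).$$
A tilde means that $\Gamma$ is replaced by $\tilde\Gamma$. We have $I-\Sigma_{\tilde\Gamma}(C)\Delta=(I+C\tilde\Gamma)^{-1}(I+C\Theta)$. Together with (6), this gives
$$\tilde g^+(C)=c(K,\tilde\Gamma)-\lambda c(K,\Theta)+\psi(\Sigma_{\tilde\Gamma}(C)). \tag{7}$$

**Lemma 4.** *Assume (3). There is a matrix $\tilde\Gamma$ with $\tilde\Gamma\succeq\Gamma$ and $\tilde\Gamma\succeq\Theta$ such that*
$$\max g=c(K,\tilde\Gamma)-\lambda c(K,\Theta)+\sup\psi .$$
*Moreover, all maximizers of $g$ have the same pair $(f_2,f_e)$.*

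*Proof.* **Step 1: optimality conditions.** By Lemma 3, $g$ and $g^+$ have the same maximum, attained at a common point $C$ with $C_{ss}\succ0$ and $C_{x|s}=0$. Put
$$L=C_{xs}C_{ss}^{-1},\qquad P=[I,\ -L],\qquad \Pi=\operatorname{diag}(0,C_{ss}^{-1}),\qquad \Phi(\Gamma)=\Gamma(I+C\Gamma)^{-1}.$$
Then $PC=0$, and $C^{1/2}\Pi C^{1/2}$ is a projection. The differential of $C_{x|s}$ is $P\,dC\,P^{\mathsf T}$. Hence
$$2\nabla g^+(C)=\lambda\Phi(\Theta)-\Phi(\Gamma)+\varepsilon(\Pi+P^{\mathsf T}\Gamma_{xx}P). \tag{8}$$
The constraint set has nonempty interior, so the Karush–Kuhn–Tucker conditions hold. They give $M_1,M_2\succeq0$ with $M_1C=0$, $M_2(K-C)=0$ and
$$\tilde\Phi:=\Phi(\Gamma)+M_2=\lambda\Phi(\Theta)+\varepsilon(\Pi+P^{\mathsf T}\Gamma_{xx}P)+M_1. \tag{9}$$

**Step 2: $\tilde\Phi\succeq\Phi(\Theta)$.** Let $B=\binom LI C_{ss}^{1/2}$, so that $C=BB^{\mathsf T}$. For $w=(x,s)$,
$$w^{\mathsf T}\Phi(\Theta)w=\min_u\big\{|u|^2+|G_1(w-Bu)|^2\big\}.$$
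The choice $u=C_{ss}^{-1/2}s$ gives $\Phi(\Theta)\preceq\Pi+P^{\mathsf T}\Theta_{xx}P$. The claim now follows from (3) and (9).

**Step 3: $\tilde\Phi$ comes from a channel.** By (9),
$$C^{1/2}\tilde\Phi C^{1/2}=\lambda C^{1/2}\Phi(\Theta)C^{1/2}+\varepsilon C^{1/2}\Pi C^{1/2}\prec I.$$
The map $\Phi$ is an order isomorphism from the positive semidefinite cone onto $\{M\succeq0:C^{1/2}MC^{1/2}\prec I\}$. For invertible matrices this follows from $\Phi(\Gamma)^{-1}=\Gamma^{-1}+C$, and the general case follows by continuity. Thus $\tilde\Phi=\Phi(\tilde\Gamma)$ for some $\tilde\Gamma$ that dominates both $\Gamma$ and $\Theta$.

We have $c(K,\Gamma)-c(C,\Gamma)=\frac12\log\det(I+(K-C)\Phi(\Gamma))$ and $(K-C)M_2=0$. So this difference is unchanged when $\Gamma$ is replaced by $\tilde\Gamma$. Therefore
$$g(C)=\tilde g(C)=\tilde g^+(C). \tag{10}$$

**Step 4: $\Sigma^*=\Sigma_{\tilde\Gamma}(C)$ maximizes $\psi$.** By (8) for $\tilde\Gamma$, and by (9),
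$$2\nabla\tilde g^+(C)=-M_1+\varepsilon P^{\mathsf T}(\tilde\Gamma-\Gamma)_{xx}P .$$
Hence $\nabla\tilde g^+(C)\,C=0$.

Put $R=(I+C\tilde\Gamma)^{-1}$. The differential of $\Sigma_{\tilde\Gamma}$ is $R\,dC\,R^{\mathsf T}$, so (7) gives $\nabla\tilde g^+(C)=R^{\mathsf T}\nabla\psi(\Sigma^*)R$. Since $RC=\Sigma^*$, we obtain $\nabla\psi(\Sigma^*)\Sigma^*=0$.

The $xx$ block of $\nabla\psi(\Sigma^*)$ is negative semidefinite, because only the first term of $\psi$ contributes to it. The matrices $\Sigma^*$ and $C$ have the same range, and every vector is the sum of a vector in this range and a vector $(x,0)$. It follows that $\nabla\psi(\Sigma^*)\preceq0$. By concavity,
$$\psi(\Sigma)\le\psi(\Sigma^*)+\operatorname{tr}\big(\nabla\psi(\Sigma^*)\Sigma\big)\le\psi(\Sigma^*).$$
With (7) and (10), this proves the formula for $\max g$.

**Step 5: uniqueness.** Let $C'$ be any maximizer of $g$. By data processing, $\tilde f_2-f_2=\tilde f_e-f_e\ge0$ at $C'$. Therefore
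$$g(C')\le\tilde g(C')\le\tilde g^+(C')\le\max g,$$
and equality holds throughout. So $f_2=\tilde f_2$ at $C'$, the term $c(C'_{x|s},\tilde\Gamma_{xx})$ vanishes, and $\Sigma_{\tilde\Gamma}(C')$ maximizes $\psi$. Strict concavity of $\log\det$ forces $\Sigma_{\tilde\Gamma}(C')_{ss}=\Sigma^*_{ss}$. By (6) for $\tilde\Gamma$, this determines $f_2$, and then $g$ determines $f_e$. ∎

**Lemma 5.** *Assume (3), and let $K\succ0$ with $K_{ss}=I$. If $\varepsilon x+\lambda y\le\max g$ for all $\lambda\in(0,1)$, then some $0\preceq C\preceq K$ satisfies $f_2(K,C)\ge x$ and $f_e(K,C)\ge y$.*

*Proof.* Let $(x_\lambda,y_\lambda)$ be the unique optimal pair in Lemma 4. By compactness and uniqueness, it is continuous in $\lambda$. The sets $\{\lambda:x_\lambda\ge x\}$ and $\{\lambda:y_\lambda\ge y\}$ are closed in $(0,1)$ and cover it. If both are nonempty, they intersect, and we are done.

If the first is empty, then $y_\lambda\ge y$ and $x_\lambda\ge x-(\lambda/\varepsilon)(y_\lambda-y)$ for all $\lambda$. Since $y_\lambda$ is bounded above, any limit point of the maximizers as $\lambda\to0$ works. If the second is empty, let $\lambda\to1$ instead. ∎

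### B.4 The converse

Since $\mathcal R_G$ is compact, it suffices to consider an achievable triple. For the code of length $n$, let $\Lambda_n$ be the average second-moment matrix of $(X_{1,i},E[X_{2,i}|W_1])$, and let
$$K_n=\tfrac1n\textstyle\sum_iE\operatorname{Cov}(T_i|W_1).$$
These matrices satisfy the power constraints, and $(K_n)_{ss}=I$.

Define $j_1$ and $j_2$ as in Lemma 2, with $\Omega=W_1$ and $\Omega=(W_1,W_2)$ respectively. Put
$$r_n=c(K_n,\Theta)-j_1(\Theta).$$
This sequence is nonnegative and bounded. Pass to a subsequence along which $(\Lambda_n,K_n,r_n)\to(\Lambda,K,r^*)$.

The average second moment of $Z_i$ is $I+G_1K_nG_1^{\mathsf T}+F\Lambda_nF^{\mathsf T}$. Also $X_1^n$ is a function of $W_1$. Fano's inequality and the maximum entropy bound therefore give
$$R_1\le f_1(\Lambda,K)+r^*. \tag{11}$$

Fix $\delta>0$ and put $K_\delta=K+\operatorname{diag}(\delta I,0)$, which is positive definite. Fix $\lambda$, and take $\tilde\Gamma$ from Lemma 4 for $K_\delta$. By Fano's inequality and $\tilde\Gamma\succeq\Gamma$,
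$$R_2\le\tfrac1nH(W_2)\le j_1(\tilde\Gamma)-j_2(\tilde\Gamma)+o(1).$$
Since receiver 1 decodes $W_1$, we have $H(W_2|Z^n)\le H(W_2)-I(W_2;Z^n|W_1)+o(n)$. Hence
$$R_e\le j_1(\tilde\Gamma)-j_2(\tilde\Gamma)-j_1(\Theta)+j_2(\Theta)+o(1).$$
Combine these two bounds. Apply Lemma 2(a) to $j_1$ and Lemma 2(b) to $j_2$:
$$\begin{aligned}
\varepsilon R_2+\lambda R_e&\le[j_1(\tilde\Gamma)-j_1(\Theta)]+\varepsilon j_1(\Theta)+[\lambda j_2(\Theta)-j_2(\tilde\Gamma)]+o(1)\\
&\le c(K_n,\tilde\Gamma)-\lambda c(K_n,\Theta)-\varepsilon r_n+\sup\psi+o(1).
\end{aligned}$$
The function $c(\cdot,\tilde\Gamma)-\lambda c(\cdot,\Theta)$ is continuous, and it is nondecreasing because $\tilde\Gamma\succeq\Theta$. Let $n\to\infty$, replace $K$ by $K_\delta$, and apply Lemma 4:
$$\varepsilon(R_2+r^*)+\lambda R_e\le\max_{0\preceq C\preceq K_\delta}\{\varepsilon f_2(K_\delta,C)+\lambda f_e(K_\delta,C)\}.$$
This holds for every $\lambda$, and $r^*$ does not depend on $\lambda$. Lemma 5 gives $C_\delta\preceq K_\delta$ with $f_2\ge R_2+r^*$ and $f_e\ge R_e$. A limit point as $\delta\to0$ gives $C\preceq K$ with the same two inequalities. In view of (11), the theorem holds with $r=\min\{r^*,R_1\}$. ∎

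## Appendix C. Proof of Theorem 3

Let $q=64$. We need two inequalities, valid for any joint law of $(X,A,B)$ on $\mathbb F_q^3$ and an independent uniform $J$:
$$H(X-JB|J)\ge H(B)-1,\qquad H(A|X-JA,J)\ge H(A)/q. \tag{12}$$

The first is a universal hashing bound. Two pairs $(x,b)$ and $(x',b')$ with $b\ne b'$ give the same value of $x-Jb$ for exactly one $J$. Jensen's inequality over $J$ therefore gives $H(X-JB|J)\ge-E\log(p_B(B)+1/q)$. Hence
$$H(B)-H(X-JB|J)\le E\log\Big(1+\frac1{q\,p_B(B)}\Big)\le1 .$$

The second is an instance of the subadditivity of graph entropy [24], and has a short direct proof. Fix a point $(x,a)$ of mass $m>0$. Let $m_j$ be the mass of the other points $(x',a')$ with $x'-ja'=x-ja$. Then $\sum_jm_j=1-p_A(a)$ and $m\le p_A(a)$, so
$$\sum_j\log\Big(1+\frac{m_j}m\Big)\ge\log\Big(1+\frac{1-p_A(a)}m\Big)\ge-\log p_A(a).$$
The expectation of the left side is $\sum_jH(A|X-jA)$, which proves the claim.

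**Step I: the single-letter rate.** Take any $V$ and any input law. Put $V'=(V,X_0)$ and $h=H(A|B,V')$. We have $H(Y_2|S_2)\le3+\frac34\cdot6+\frac14\cdot18=12=H(S)$. Using (12) conditionally on $V'$,
$$\begin{aligned}
I(V;Y)-I(V;S)&\le H(S|V)-H(Y_2|S_2,V)\\
&\le H(A,B|V')-\tfrac34H(X-JB|J,V')-\tfrac14H(X,A,B|V')\\
&\le\tfrac34(h+1).
\end{aligned}$$
By degradedness, and by (12) conditionally on $(B,V')$,
$$I(V;Y)-I(V;Z)=H(Y|Z)-H(Y|Z,V)\le\tfrac32-\tfrac h{256}.$$
The two bounds cross at $h=192/193$, where both equal $\frac32-\frac3{772}$.

**Step II: a two-letter code.** Mark the second of two channel uses by a bar. Take uniform inputs independent of the states, and let
$$V=(X_0,\ \bar X_0,\ X-\bar A,\ \bar X-A,\ B-\bar B).$$
Then $I(V;S,\bar S)=6$. Given $V$, the remaining unknowns $(A,\bar A,B)$ are uniform on $\mathbb F_q^3$.

If $E=\bar E=0$, which has probability $9/16$, receiver 2 sees two independent linear forms in these unknowns. Otherwise it sees all three unknowns. Hence
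$$I(V;Y,\bar Y)-I(V;S,\bar S)=24-\Big(18-6\cdot\tfrac9{16}\Big)-6=\tfrac{27}8 .$$

Next we compute $H(Y,\bar Y|Z,\bar Z,V)$. There are three cases.

- If $E=\bar E=0$, the two receivers see the same thing.
- If $E=1$ and $\bar E=0$, receiver 1 learns $B$, $\bar A-JA$ and $A-\bar JB$, and hence all three unknowns. The opposite case is symmetric.
- If $E=\bar E=1$, receiver 1 learns $B$, $\bar A-JA$ and $A-\bar J\bar A$. It misses one symbol exactly when $J\bar J=1$, which has probability less than $1/64$.

Since $H(Y,\bar Y|Z,\bar Z)=3$, we get
$$I(V;Y,\bar Y)-I(V;Z,\bar Z)\ge3-\tfrac1{16}\cdot\tfrac1{64}\cdot6 .$$
Lemma 1, applied to pairs of channel uses with $U$ constant, gives $C_s\ge\frac32-\frac3{1024}$. ∎

## Appendix D. Proof of Theorem 4

Write $X=X_2$, and remove $X_1$ from the outputs. Receiver 2 observes $X+S$ and $S$ in independent unit noises. An orthogonal transformation turns this pair into
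$$Z_0=\frac{X+3S}{\sqrt5}+N,\qquad Y'=\frac{2X+S}{\sqrt5}+N' .$$
The normalized primary output has the same conditional law as $Z_0+\frac2{\sqrt5}X_1$. So $\Gamma\succeq\Theta$, and (3) holds. We will use the identity
$$Y'-\tfrac13Z_0=\tfrac{\sqrt5}3X+N'-\tfrac13N. \tag{13}$$

By (13), $f_e\le\frac12\log\operatorname{Var}(Y'|Z_0)\le\frac12\log\frac53$. Now take $X$ standard Gaussian and independent of $S$, and let $V=(2X+S)/\sqrt5$. Then (13) is independent of $(S,Z_0)$, and
$$I(V;Y)-I(V;Z_0)=\tfrac12\log\tfrac53,\qquad \operatorname{Var}(V|Z_0)=\tfrac23<\tfrac45=\operatorname{Var}(V|S). \tag{14}$$
The second relation says that $I(V;Z_0)>I(V;S)$. So Corollary 1 gives $C_s=\frac12\log\frac53$.

**Proof of (a).** Fix a value of $Q$. Let $P=\operatorname{Var}X$ and $z=\operatorname{Var}Z_0$. Given $U$, let $X$ and $S$ have variances $p$ and $\sigma$ and covariance $\kappa$, and let $Z_0$ have variance $z_U\ge1$. Put
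$$r=I(U;Z_0)-I(U;S)=\tfrac12\log\frac{z\sigma}{z_U}.$$
By degradedness, $I(V;Y|U)-I(V;Z|U)\le\frac12\log\operatorname{Var}(Y'|Z_0,U)$. By (13), the right side equals $C_s+\frac{P-1}6-\frac D2$, where
$$D=\Big[\frac{P-1}3-\log\frac{2+P}3\Big]+\log\frac{2+P}{2+p}-\log\Big(1-\frac{(p+3\kappa-1)^2}{(10+5p)z_U}\Big).$$
All three terms are nonnegative. They vanish together only if $P=p=1$ and $\kappa=0$. In that case $\operatorname{Cov}(X,S)=0$, and so $z=3$.

We claim that $D\ge2c_0r$ for a constant $c_0>0$. Suppose first that $P<2$ and $2<z<4$, and put $x=P-p$. The Cauchy–Schwarz inequality gives
$$1-\frac{z_U}z\le\frac{(\sqrt x+3\sqrt{1-\sigma})^2}{5z}\le x+1-\sigma .$$
Hence $2r\le\log(1+xz/z_U)\le4x$. On the other hand, $D\ge x/(2+P)\ge x/4$.

The remaining parameters form a closed set on which $D$ is continuous and positive. Also $D$ grows at least linearly as $P\to\infty$. So $D/(1+P)$ is bounded away from zero on this set, while $r\le I(X;Z_0|S)\le P/10$. This proves the claim.

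Finally, $X_1$ is a function of $U$, and $z\ge1$. So
$$I(U;Z)-I(U;Z_0)=h(Z)-h(Z_0)\le\sqrt{\operatorname{Var}X_1}.$$
Average over $Q$, using $EP\le1$ and Jensen's inequality. This gives (a).

**Proof of (b).** Let $X_1=0$, so that $Z=Z_0$. For $\omega>0$ define the bounded function $\varphi=\varphi_1-\varphi_2$, where
$$\varphi_1=\cos\omega s,\qquad \varphi_2=e^{\omega^2/8}\cos\omega(s-x/2).$$
Let $\gamma$ be the standard Gaussian density on $\mathbb R^2$. Under $\gamma$ we have $E[\varphi|S]=0$.

Let $U=\pm1$ be equiprobable. For small $t>0$, give $(X,S)$ the conditional density
$$\gamma(x,s)\,\big(1+tu\,\varphi(x,s)\big).$$
Then $(X,S)$ has density $\gamma$, and $U$ is independent of $S$. For any observation $O$ of $(X,S)$, write $\varphi_O=E[\varphi|O]$. The posterior of $U$ is $(1+tu\varphi_O)/2$, so
$$I(U;O)=\tfrac{t^2}2\|\varphi_O\|_2^2+O(t^4). \tag{15}$$

Use superposition in Lemma 1, with $V=(2X+S)/\sqrt5$. Degradedness gives $I(U;Y)\ge I(U;Z)$. Conditioning on $U$ changes $I(V;Z)$ and $I(V;S)$ by at most $I(U;X,S)=O(t^2)$. So (14) gives $I(V;Z|U)>I(V;S|U)$ for small $t$. Thus $\mathcal R$ contains the triple with
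$$R_1=I(U;Z),\qquad R_2=R_e=I(V;Y'|Z,U)=C_s-[I(U;Y)-I(U;Z)].$$
By (15), as $t\to0$,
$$\frac{C_s-R_e}{R_1}\longrightarrow\frac{\|\varphi_Y-\varphi_Z\|_2^2}{\|\varphi_Z\|_2^2}. \tag{16}$$

Since (13) is independent of $(S,Z)$, we have $E[\varphi_1|Y]=E[\varphi_1|Z]$. Since $\operatorname{Var}(S|Z)=\frac25$, this function has norm at least $2^{-1/2}e^{-\omega^2/5}$.

The posterior covariance of $(X,S)$ given $Y$ is $\frac15\begin{pmatrix}3&-1\\-1&2\end{pmatrix}$. Hence $\operatorname{Var}(S-X/2\,|\,Y)=\frac34$, and
$$\|E[\varphi_2|Y]\|_2\le e^{\omega^2/8-3\omega^2/8}=e^{-\omega^2/4}.$$
For large $\omega$, therefore, $\varphi_Z\ne0$ and the limit in (16) is at most
$$\frac{e^{-\omega^2/2}}{\big(2^{-1/2}e^{-\omega^2/5}-e^{-\omega^2/4}\big)^2}.$$
This tends to zero as $\omega\to\infty$. Choosing $\omega$ large and then $t$ small proves (b).

For the last assertion, take $\delta=c_0/2$ in (b). The resulting triple violates (a) whenever $\sqrt{P_1}<R_1/2$. ∎

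## References

[1] H. G. Bafghi, B. Seyfe, M. Mirmohseni and M. R. Aref, "On the secrecy of the cognitive interference channel with partial channel states," arXiv:1511.07168.

[2] W. Wu, S. Vishwanath and A. Arapostathis, "Capacity of a class of cognitive radio channels: Interference channels with degraded message sets," *IEEE Trans. Inf. Theory*, 2007.

[3] A. Jovičić and P. Viswanath, "Cognitive radio: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, 2009.

[4] Y. Liang, A. Somekh-Baruch, H. V. Poor, S. Shamai and S. Verdú, "Cognitive interference channels with confidential messages," arXiv:0710.2018.

[5] R. K. Farsani and R. Ebrahimpour, "Capacity theorems for the cognitive radio channel with confidential messages," arXiv:1207.5040.

[6] R. Duan and Y. Liang, "Bounds and capacity theorems for cognitive interference channels with state," arXiv:1207.0016.

[7] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, 1980.

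[8] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[9] C. Mitrpant, A. J. H. Vinck and Y. Luo, "An achievable region for the Gaussian wiretap channel with side information," *IEEE Trans. Inf. Theory*, 2006.

[10] Y. Chen and A. J. H. Vinck, "Wiretap channel with side information," *IEEE Trans. Inf. Theory*, 2008.

[11] W. Liu and B. Chen, "Wiretap channel with two-sided channel state information," *Proc. Asilomar Conf.*, 2007.

[12] M. El-Halabi, T. Liu, C. Georghiades and S. Shamai, "Secret writing on dirty paper: A deterministic view," arXiv:1101.1688.

[13] Z. Goldfeld, P. Cuff and H. H. Permuter, "Wiretap channels with random states non-causally available at the encoder," arXiv:1608.00743.

[14] A. Bunin, Z. Goldfeld, H. H. Permuter, S. Shamai, P. Cuff and P. Piantanida, "Key and message semantic-security over state-dependent channels," arXiv:1708.04283.

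[15] S. Watanabe and Y. Oohama, "Secret key agreement from vector Gaussian sources by rate limited public communication," *IEEE Trans. Inf. Forensics Security*, 2011.

[16] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

[17] T. Liu and S. Shamai, "A note on the secrecy capacity of the multi-antenna wiretap channel," arXiv:0710.4105.

[18] E. Ekrem and S. Ulukus, "The secrecy capacity region of the Gaussian MIMO multi-receiver wiretap channel," *IEEE Trans. Inf. Theory*, 2011.

[19] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, 2012.

[20] C. Nair, L. Xia and M. Yazdanpanah, "Sub-optimality of Han–Kobayashi achievable region for interference channels," *Proc. IEEE ISIT*, 2015.

[21] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

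[22] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[23] A. Dembo, T. M. Cover and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, 1991.

[24] J. Körner, "Fredman–Komlós bounds and information theory," *SIAM J. Algebraic Discrete Methods*, 1986.
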